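\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pH}{\pi_{\mathcal{H}}}
\newcommand{\Tg}{T_{\mathrm{gap}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dv}{div}

\title{Sharp Limits of Duration Randomization in Exact\\ Riemannian Manifold Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

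\begin{abstract}
Randomized Time Riemannian Manifold Hamiltonian Monte Carlo, due to Whalley, Paulin and Leimkuhler, refreshes the velocity after exponentially distributed durations. We determine how much can be gained by changing this rule. We consider the exact flow on a compact manifold with $\Ric+\nabla^2U\ge-\rho$, and measure cost by the integration time needed to average every observable at stationarity. Let $T_*$ be the least cost among reversible refreshment schemes that preserve the Boltzmann--Gibbs measure in continuous time, including state-dependent ones, and let $R=2+\sqrt\rho\,T_*$. On every such target, a tuned exponential duration costs $O(T_*\sqrt R)$, and a rate drawn uniformly from a tuned interval costs $O(T_*\log^2R)$. Both bounds are attained on two-dimensional tori of bounded curvature. There, a position-dependent rate with two values has cost of order $N$, the best state-independent duration law has cost of order $N\log^2N$, and the best exponential law has cost of order $N^{3/2}$. For mixtures of $k$ exponential laws the worst-case loss is of order $k^2(R^{1/(4k)}-1)^2$. All constants are universal.
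\end{abstract}

\section{Introduction and Motivation}

Distributions on manifolds arise in Bayesian models with constrained parameters and in molecular simulation. Hamiltonian Monte Carlo (HMC) samples them by alternating Hamiltonian flow with refreshment of the velocity, and its efficiency depends on when the refreshments take place. Bou-Rabee and Sanz-Serna \cite{BS} showed that exponentially distributed durations remove the resonances caused by a fixed duration. Whalley, Paulin and Leimkuhler \cite{WPL} carried this idea to manifolds with Randomized Time Riemannian Manifold HMC (RT-RMHMC). They proved invariance on compact manifolds and ergodicity of a Metropolized discretization, and their experiments show little sensitivity to the mean duration. They also observed that the state-dependent event rates of Kleppe \cite{Kl} fit the unadjusted method, and left the optimal choice of parameters for future work. This suggests a question. Once the mean duration has been tuned, how much remains to be gained from a different refreshment rule?

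The best general answer we know of comes from hypocoercivity. Let $m$ be the spectral gap of the overdamped Langevin diffusion for the potential $U$, and suppose that $\Ric+\nabla^2U\ge-\rho$. Eberle and L\"orler \cite{EL2}, building on \cite{CLW,LW}, bound the relaxation time at a tuned constant rate by a multiple of $\sqrt{m+\rho}/m$. They also show that every lift of the diffusion needs time at least of order $m^{-1/2}$ \cite{EL1}. Exponential durations are therefore optimal up to a constant when $\rho\lesssim m$. Accelerated rates have since been obtained for log-concave targets in relative entropy \cite{MSWW}, and for smooth strongly log-concave targets with a Metropolis adjustment \cite{BR}. When $\rho\gg m$, as is typical of multimodal problems, the upper and lower bounds separate. If the best rule has cost $T_*$, they allow the exponential law to lose a factor of order $R=2+\sqrt\rho\,T_*$.

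In this paper we find the true worst-case loss for the exact flow on a compact manifold, at stationarity. We compare with all reversible refreshment schemes that preserve the Boltzmann--Gibbs measure in continuous time (Definition~\ref{def:scheme}). This class contains all independent durations of finite mean and all position-dependent rates bounded above and below. We prove that a tuned exponential law loses at most a factor of order $\sqrt R$, and that drawing its rate uniformly from a tuned interval reduces the loss to $\log^2R$. We then construct one family of surfaces on which both losses occur. The second lower bound holds for every state-independent duration law, even one designed for the target. The same family gives the exact order of the loss for mixtures of $k$ exponential laws, uniformly in $k$. To our knowledge, both the target-by-target upper bounds and the lower bounds are new.

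The closest quantitative analogue comes from search theory. Following \cite{Bo}, Guinard and Korman \cite{GK} showed that the best random walk with $k$ step lengths covers the $n$-cycle in time $n^{1+1/(2k-1)}$, up to logarithms. Heavy-tailed steps do better than two scales in a related model \cite{Lo}. Our example uses a similar competition between scales, with a funnel in the sense of Neal \cite{Ne} in the role of the object searched for. Related ways of improving samplers include randomized step sizes \cite{GLR} and position-adaptive friction \cite{LWh}. We credit the analytical tools where they are used.

Section~\ref{sec:alg} defines the schemes and states the results. Section~\ref{sec:upper} proves the upper bounds, Section~\ref{sec:example} treats the example, and Section~\ref{sec:concl} discusses what remains open. Three longer proofs are given in the appendices. Throughout, $c$ and $C$ denote positive universal constants which may change from line to line.

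\section{Algorithm}\label{sec:alg}

\begin{assumption}\label{ass}
$(\M,g)$ is a smooth, compact, connected Riemannian manifold of positive dimension without boundary, $U\in C^\infty(\M)$, and $\Ric+\nabla^2U\ge-\rho$ with $\rho\ge0$.
\end{assumption}

The target $\pH$ has density proportional to $e^{-U}$ with respect to the Riemannian volume. Let $\psi(x)$ be the standard Gaussian measure on $T_x\M$, and put
\[
\mu(dx,dv)=\pH(dx)\,\psi(x)(dv),\qquad H(x,v)=U(x)+\tfrac12|v|^2 .
\]
The Hamiltonian flow $\varphi_s$ on $T\M$ preserves $\mu$. We write $x_s=x_s(z)$ for the position of $\varphi_s(z)$, and $\iota(x,v)=(x,-v)$. Functions on $\M$ are also regarded as functions on $T\M$, and their variance and standard deviation under $\pH$ are denoted by $\Var$ and $\sd$. The norm $\|\cdot\|$ is the $L^2$ norm for the relevant probability measure.

\subsection{Refreshment Schemes}

A \emph{flight} is a pair $(z,\tau)\in T\M\times(0,\infty)$, representing the path $(\varphi_s(z))_{0\le s\le\tau}$. We describe a sampler by the frequency, per unit time, with which it makes each flight.

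\begin{definition}\label{def:scheme}
A \emph{(reversible refreshment) scheme} is a finite measure $\Q$ on flights such that
\begin{equation}\label{eq:occ}
\int\!\!\int_0^\tau F(\varphi_s(z))\,ds\,\Q(dz,d\tau)=\int F\,d\mu\qquad\text{for all measurable }F\ge0,
\end{equation}
and such that $\Q$ is invariant under the reversal $(z,\tau)\mapsto(\iota\varphi_\tau(z),\tau)$.
\end{definition}

\begin{algorithm}[HMC with scheme $\Q$]\label{alg}
Repeat the following steps.
\begin{itemize}
\item At the current position $x$, draw $(v,\tau)$ from the conditional law of $\Q$ given that the flight starts at $x$. This is an \emph{event}.
\item Follow the Hamiltonian flow from $(x,v)$ for time $\tau$, and replace $x$ by the final position.
\end{itemize}
\end{algorithm}

By reversal invariance, the positions at events form a reversible Markov chain, and the flights form a chain with stationary law proportional to $\Q$. We work with the time-stationary version $Z_t=(X_t,V_t)$, $t\in\mathbb R$, given by the usual Palm construction \cite[Chapter 1]{BB}. The flight covering time zero and its age $s$ have law $\mathbf 1_{\{0<s<\tau\}}\,ds\,\Q(dz,d\tau)$, and the chain of flights is continued in both directions. This process has three properties that we will use.
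\begin{itemize}
\item[(P1)] $Z_t$ has law $\mu$, by \eqref{eq:occ}.
\item[(P2)] The pairs formed by a flight and its starting time have intensity $\Q\otimes ds$.
\item[(P3)] The position path, together with its event times, is invariant in law under time reversal.
\end{itemize}

There are two main examples. A \emph{duration law} is a probability measure $\nu$ on $(0,\infty)$ with finite mean $\bar\tau$. It defines the scheme $\Q=\mu\otimes\nu/\bar\tau$, in which durations are independent of the state. RT-RMHMC is the case of exponential $\nu$. A \emph{position-dependent rate} is a measurable function $\lambda$ on $\M$, bounded above and away from zero. It defines the scheme
\[
\Q(dz,d\tau)=\lambda(x_0)\lambda(x_\tau)\exp\Big(-\int_0^\tau\lambda(x_s)\,ds\Big)\mu(dz)\,d\tau ,
\]
which redraws $v\sim\psi(x)$ at rate $\lambda(x)$. To check \eqref{eq:occ}, take $\varphi_s(z)$ as the new variable and integrate over $s$ and $\tau-s$. The same formula covers those rates $\lambda(x,v)$ of \cite{Kl} that are even in $v$ and bounded above and away from zero.

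\begin{definition}
For $k\in\mathbb N$, a \emph{$k$-scale law} is a mixture of at most $k$ duration laws, each having standard deviation at most its mean. Every duration law is called an $\infty$-scale law.
\end{definition}

Exponential, uniform and deterministic durations are all $1$-scale.

\subsection{Averaging Time and Main Results}

Let $\bar f_t=t^{-1}\int_0^tf(X_s)\,ds$. The \emph{averaging time} of a scheme is
\[
T(\Q)=\inf\big\{t>0:\ \Var(\bar f_t)\le\tfrac14\Var(f)\text{ for all }f\in L^2(\pH)\big\}.
\]
This is the integration time needed to reach an effective sample size of four for every observable. We put
\[
T_*=\inf_\Q T(\Q),\qquad R=2+\sqrt\rho\,T_* .
\]
We will see that $0<T_*<\infty$. For a duration law we write $T(\nu)$. We also consider the integration time per relaxation time of the chain of event positions,
\begin{equation}\label{eq:gap}
\Tg(\nu)=\frac{\bar\tau}{\text{spectral gap}}=\sup_f\frac{2\bar\tau\Var(f)}{\int\delta_f(\tau)^2\,\nu(d\tau)},
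\qquad \delta_f(r):=\|f\circ\varphi_r-f\| ,
\end{equation}
where $f$ ranges over nonconstant elements of $L^2(\pH)$. The losses are described by
\[
\Phi_k(R)=\Big(\int_1^Rs^{1/(4k)}\frac{ds}s\Big)^2=
\begin{cases}16k^2\,(R^{1/(4k)}-1)^2,&k<\infty,\\ \log^2R,&k=\infty.\end{cases}
\]
In particular $\Phi_1(R)$ is of order $\sqrt R$.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let Assumption~\ref{ass} hold. Let $\nu_k$ be the law of an exponential duration whose rate is drawn afresh for each flight, as follows.
\begin{itemize}
\item For $k<\infty$, the rate is $\lambda_i=R^{(i-1/2)/k}/T_*$, $1\le i\le k$, with probability proportional to $\lambda_i$.
\item For $k=\infty$, the rate is uniform on $[1/T_*,R/T_*]$.
\end{itemize}
Then $T(\nu_k)$ and $\Tg(\nu_k)$ are at most $C\,\Phi_k(R)\,T_*$. In particular, RT-RMHMC with rate $\sqrt R/T_*$ has averaging time at most $CT_*\sqrt R$.
\end{theorem}

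\begin{proof}See Section~\ref{sec:upper}.\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
For every sufficiently large integer $N$ there are a metric and a potential on the two-dimensional torus which satisfy Assumption~\ref{ass} with $\rho=5$ and have the following properties. The Gauss curvature, $\nabla U$ and $\nabla^2U$ are bounded uniformly in $N$, and:
\begin{enumerate}
\item[(i)] $T_*\ge cN$, and a position-dependent rate with values in $\{1,1/N\}$ has averaging time at most $CN$.
\item[(ii)] For all $1\le k\le\infty$ and every $k$-scale law $\nu$, both $T(\nu)$ and $\Tg(\nu)$ are at least $cN\Phi_k(N)$.
\end{enumerate}
In particular, every duration law costs at least $cN\log^2N$, and RT-RMHMC costs at least $cN^{3/2}$ at every rate.
\end{theorem}

\begin{proof}See Section~\ref{sec:example}.\end{proof}

\begin{corollary}[Worst-case loss]
For all $R_0\ge2$ and $1\le k\le\infty$,
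\[
c\,\Phi_k(R_0)\ \le\ \sup\ \inf_{\nu\ k\text{-scale}}\frac{T(\nu)}{T_*}\ \le\ C\,\Phi_k(R_0),
\]
where the supremum is over targets satisfying Assumption~\ref{ass} with $R\le R_0$. For $k<\infty$ the same holds with the infimum restricted to mixtures of $k$ exponential laws.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For large $R_0$, apply Theorem~\ref{thm:lower} with $N=\lfloor cR_0\rfloor$, where $c$ is small enough that $R\le R_0$. The integral formula gives $\Phi_k(R_0)\le C\Phi_k(N)$ uniformly in $k$, by comparing the ranges $[N,R_0]$ and $[N/2,N]$. For bounded $R_0$, we have $\Phi_k(R_0)\le C$, while the ratio is at least one on a circle with $U=0$.
\end{proof}

\section{Comparison with the Best Scheme}\label{sec:upper}

The proof of Theorem~\ref{thm:upper} has two parts. We first show that a fast scheme of any kind forces an inequality that involves only the Hamiltonian flow. We then show that this inequality makes the laws $\nu_k$ fast.

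\subsection{An Inequality Implied by Every Scheme}

Suppose that $t$ satisfies the condition in the definition of $T(\Q)$. Since $\sd(u)\le\sd(\bar u_t)+\|u(X_0)-\bar u_t\|$, we have
\begin{equation}\label{eq:move}
\sd(u)\le2\sup_{r\le t}\|u(X_r)-u(X_0)\| .
\end{equation}
For $u\in C^1(\M)$, integration along the path and (P1) give $\|u(X_r)-u(X_0)\|\le r\|\nabla u\|$. The same argument applies to the flow itself. Hence
\begin{equation}\label{eq:ballistic}
\delta_u(r)\le r\|\nabla u\|,\qquad \sd(u)\le2T(\Q)\|\nabla u\| .
\end{equation}
Thus $T_*\ge1/(2\sqrt m)>0$, the analogue of the bound in \cite{EL1}. Reversibility gives a second estimate, which is diffusive. Define
\[
\mathcal J(u)=\sup_{0<s\le\infty}\int\big(u(x_{s\wedge\tau})-u(x_0)\big)^2\,\Q(dz,d\tau),\qquad
\mathcal N(u)=\int_0^\infty r^{-3/2}\delta_u(r)\,dr .
\]
Note that $\mathcal N$ does not depend on the scheme.

\begin{lemma}[Displacement]\label{lem:disp}
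For every scheme, every $u\in C^1(\M)$ and $t>0$,
\[
\|u(X_t)-u(X_0)\|\le\delta_u(t)+4\sqrt{t\,\mathcal J(u)},\qquad \sqrt{\mathcal J(u)}\le4\,\mathcal N(u).
\]
\end{lemma}

\begin{proof}See Appendix~\ref{app:disp}.\end{proof}

The function $\delta_u$ is subadditive, so $\delta_u(t)\le\frac2t\int_0^t\delta_u(r)\,dr\le2\sqrt t\,\mathcal N(u)$. The displacement is therefore at most $18\sqrt t\,\mathcal N(u)$. Inserting this in \eqref{eq:move} and optimizing over $t$ and $\Q$ gives
\begin{equation}\label{eq:universal}
\sd(u)\le36\sqrt{T_*}\;\mathcal N(u),\qquad u\in C^1(\M).
\end{equation}

\subsection{Exponential Durations}

Let $A$ be the skew-adjoint generator of $F\mapsto F\circ\varphi_t$ on $L^2(\mu)$. For a constant or position-dependent rate $\lambda$, put
\[
\mathcal E_\lambda(F,h)=\int\big(\lambda(F-h)^2+\lambda^{-1}(AF)^2\big)\,d\mu,\qquad F\in D(A),\ h\in L^2(\pH).
\]
Let $\varsigma_h$ be the spectral measure of $h$ for $iA$. For constant $\lambda$, minimizing in the spectral representation gives
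\[
\D_\lambda(h):=\min_F\mathcal E_\lambda(F,h)=\int\frac{\lambda\xi^2}{\lambda^2+\xi^2}\,\varsigma_h(d\xi).
\]
We also have $\delta_h(r)^2=\int4\sin^2(r\xi/2)\,\varsigma_h(d\xi)$ and
\begin{equation}\label{eq:sin}
4\sin^2(s/2)\le\min(4,s^2)\le\frac{5s^2}{1+s^2}.
\end{equation}
Since $\lambda\D_\lambda$ increases and $\D_\lambda/\lambda$ decreases with $\lambda$, we obtain
\begin{equation}\label{eq:forms}
\delta_h(r)^2\le5r\,\D_{1/r}(h),\qquad
\D_{\lambda'}(h)\le\max\Big(\frac\lambda{\lambda'},\frac{\lambda'}\lambda\Big)\D_\lambda(h).
\end{equation}

Let $w$ be a probability measure with compact support in $(0,\infty)$, and put $\D_w=\int\D_\lambda\,w(d\lambda)$. Let $\nu_w$ be the mixture of exponential laws whose rate has law proportional to $\lambda\,w(d\lambda)$. Its mean is $1/\int\lambda\,dw$, and $\frac12\int_0^\infty\delta_h(\tau)^2\lambda e^{-\lambda\tau}d\tau=\D_\lambda(h)/\lambda$. Hence
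\begin{equation}\label{eq:gapw}
\Tg(\nu_w)=\sup_h\ \Var(h)/\D_w(h).
\end{equation}

\begin{lemma}[Variance of time averages]\label{lem:var}
Let $B>0$ and suppose that one of the following holds.
\begin{enumerate}
\item[(a)] The scheme is a position-dependent rate $\lambda\ge1/B$, and $\Var(h)\le B\,\mathcal E_\lambda(F,h)$ for all $F,h$.
\item[(b)] The scheme is $\nu_w$ with $w$ supported in $[1/B,\infty)$, and $\Var(h)\le B\,\D_w(h)$ for all $h$.
\end{enumerate}
Then $\Var(\bar f_t)\le50B\Var(f)/t$ for all $t>0$ and $f\in L^2(\pH)$. In particular the averaging time is at most $200B$.
\end{lemma}

\begin{proof}See Appendix~\ref{app:var}.\end{proof}

Write $\dv_UJ=\dv J-\langle\nabla U,J\rangle$ and $\Delta_U=\dv_U\nabla$, and give tensors the Hilbert--Schmidt norm. The integrated Bochner formula (see \cite[Corollary 4]{EL2}) states that
\begin{equation}\label{eq:bochner}
\|\nabla^2u\|^2\le\|\Delta_Uu\|^2+\rho\|\nabla u\|^2,\qquad u\in C^\infty(\M).
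\end{equation}
The next two lemmas use standard devices of hypocoercivity: test functions that are linear in $v$, as in \cite{CLW,EL2}, and the elliptic regularization of \cite{DMS}.

\begin{lemma}[Duality]\label{lem:dual}
For every position-dependent rate $\lambda$, every $H^1$ vector field $J$ and all $F,h$,
\[
\langle h,\dv_UJ\rangle^2\le\mathcal E_\lambda(F,h)\int\Big(\lambda|J|^2+\lambda^{-1}\big((\dv_UJ)^2+2|\nabla J|^2\big)\Big)d\pH .
\]
\end{lemma}

\begin{proof}
By density we may take $J$ smooth. The function $\Psi=\langle J(x),v\rangle$ lies in $D(A)$, and $A\Psi=\langle\nabla_vJ,v\rangle-\langle\nabla U,J\rangle$. Under $\psi(x)$, the second moment of $\Psi$ is $|J|^2$, while $A\Psi$ has mean $\dv_UJ$ and variance at most $2|\nabla J|^2$. Now apply Cauchy--Schwarz to
\[
\langle h,\dv_UJ\rangle=\langle h,A\Psi\rangle=\langle h-F,A\Psi\rangle-\langle AF,\Psi\rangle .\qedhere
\]
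\end{proof}

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $b>0$ with $b^2\ge\rho$, let $f$ be smooth, and let $u=(1-b^{-2}\Delta_U)^{-1}f$. Then
\[
\|\nabla u\|^2\le3b\,\D_b(f),\qquad\|f-u\|^2\le3\D_b(f)/b .
\]
\end{lemma}

\begin{proof}
Put $E=-\langle f,\Delta_Uu\rangle=\|\nabla u\|^2+b^{-2}\|\Delta_Uu\|^2$. Lemma~\ref{lem:dual} with $J=\nabla u$ and $\lambda=b$, together with \eqref{eq:bochner}, gives
\[
E^2\le\D_b(f)\big((b+2\rho/b)\|\nabla u\|^2+3b^{-1}\|\Delta_Uu\|^2\big)\le3b\,\D_b(f)\,E .
\]
So $E\le3b\D_b(f)$. Finally, $\|f-u\|^2=b^{-4}\|\Delta_Uu\|^2\le b^{-2}E$.
\end{proof}

Lemma~\ref{lem:smooth} and the Poincar\'e inequality on $\M$ bound $\Var(f)$ by a finite multiple of $\D_b(f)$. By Lemma~\ref{lem:var}, $T_*<\infty$.

\subsection{The Multiscale Inequality}

\begin{proposition}\label{prop:key}
Let $a=1/T_*$ and $b=R/T_*$. For all $f\in L^2(\pH)$,
\[
\sd(f)\le C\sqrt{T_*}\;I(f),\qquad I(f):=\int_a^b\sqrt{\D_\lambda(f)}\;\frac{d\lambda}\lambda .
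\]
\end{proposition}

\begin{proof}
Both sides are continuous in $L^2$ and unchanged by adding constants, so let $f$ be smooth with mean zero. Since $b\ge2a$, \eqref{eq:forms} shows that $\sqrt{\D_a(f)}$ and $\sqrt{\D_b(f)}$ are at most $CI(f)$. Since $b\ge\sqrt\rho$, we may take $u$ as in Lemma~\ref{lem:smooth}. Use $\delta_u(r)\le r\|\nabla u\|$ for $r\le1/b$, and $\delta_u(r)\le\delta_f(r)+2\|f-u\|$ otherwise. This gives
\[
\mathcal N(u)\le2b^{-1/2}\|\nabla u\|+4b^{1/2}\|f-u\|+\int_{1/b}^\infty r^{-3/2}\delta_f(r)\,dr .
\]
The first two terms are at most $CI(f)$. Let $\kappa=288^2$. By \eqref{eq:forms},
\[
\int_{1/b}^{\kappa T_*}r^{-3/2}\delta_f(r)\,dr\le\sqrt5\int_{a/\kappa}^b\sqrt{\D_\lambda(f)}\,\frac{d\lambda}\lambda
\le\sqrt5\Big(I(f)+2\sqrt{\kappa\D_a(f)}\Big)\le CI(f).
\]
As $\delta_f\le2\|f\|$, the integral over $r>\kappa T_*$ is at most $4(\kappa T_*)^{-1/2}\|f\|$. Also $\|f-u\|\le C\sqrt{T_*}\,I(f)$. Therefore \eqref{eq:universal} yields
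\[
\|f\|\le\|f-u\|+36\sqrt{T_*}\,\mathcal N(u)\le C\sqrt{T_*}\,I(f)+\tfrac12\|f\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $k<\infty$ we have $\nu_k=\nu_w$ with $w$ uniform on $\{\lambda_1,\dots,\lambda_k\}$. The intervals $[\lambda_iR^{-1/(2k)},\lambda_iR^{1/(2k)}]$ partition $[a,b]$. Applying \eqref{eq:forms} on each of them, and then Cauchy--Schwarz, we find
\[
I(f)\le4(R^{1/(4k)}-1)\sum_{i=1}^k\sqrt{\D_{\lambda_i}(f)}\le\sqrt{\Phi_k(R)\,\D_w(f)} .
\]
For $k=\infty$ we have $w(d\lambda)=d\lambda/(\lambda\log R)$ on $[a,b]$, and Cauchy--Schwarz gives the same final bound. By Proposition~\ref{prop:key}, $\Var(f)\le B\D_w(f)$ with $B=C\Phi_k(R)T_*$. Since $\Phi_k(R)\ge\log^22$, we may enlarge $C$ so that $B\ge T_*$. The theorem follows from \eqref{eq:gapw} and Lemma~\ref{lem:var}(b).
\end{proof}

\begin{remark}
For the chain of event positions, crude knowledge of $T_*$ and $\rho$ is enough. If the rate is uniform on any interval $[a',b']\supset[a,b]$ with $a'>0$, the same Cauchy--Schwarz step gives $\Tg\le CT_*\log R\,\log(b'/a')$.
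\end{remark}

\section{A Test Example}\label{sec:example}

The example is a long flat tube whose ends are joined through a funnel, and each part carries a fixed share of the mass. Crossing the tube calls for long flights. Leaving the funnel calls for many refreshments, because few velocities allow it.

\subsection{The Surface}

Let $N$ be a large integer and $\ell=\log N$. Fix a smooth even probability density supported in $[-1,1]$ and bounded by one, and let $\eta$ be its convolution with $y\mapsto(\ell-1-|y|)_+$. Then $\eta\ge0$ vanishes for $|y|\ge\ell$, and
\[
|\eta'|\le1,\qquad-2\le\eta''\le1,\qquad \ell-|y|-2\le\eta(y)\le\ell-|y|\quad(|y|\le\ell).
\]
Take $y\in[-\ell-N,\ell+N]$ with the endpoints identified, $\theta\in\mathbb R/\mathbb Z$, and
\[
g=dy^2+e^{4\eta(y)}d\theta^2,\qquad U=\eta(y).
\]
The Gauss curvature is $-2\eta''-4\eta'^2$, and $\nabla^2U$ has eigenvalues $\eta''$ and $2\eta'^2$. This gives the uniform bounds in Theorem~\ref{thm:lower} and $\Ric+\nabla^2U\ge-5$.

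The target is $\pH=\mathcal Z^{-1}e^{\eta}\,dy\,d\theta$. Call $W=\{|y|\le\ell\}$ the funnel. Its complement is a flat cylinder of length $2N$. The bounds on $\eta$ imply
\begin{equation}\label{eq:geom}
2N\le\mathcal Z\le4N,\qquad\pH(W)\ge c,\qquad\pH(W^c)\ge\tfrac12,\qquad\int_{-\ell-1}^{\ell+1}(1+\eta)e^{-\eta}\,dy\le C .
\end{equation}

\begin{proposition}[A fast rate with two values]\label{prop:fast}
Let $\lambda=1$ on $W'=\{|y|\le\ell+1\}$ and $\lambda=1/N$ elsewhere. This scheme has averaging time at most $CN$.
\end{proposition}

\begin{proof}See Appendix~\ref{app:fast}.\end{proof}

\subsection{Slow Observables}

The next lemma shows that long flights do not help in leaving the funnel.

\begin{lemma}[Trapping]\label{lem:trap}
$\delta_{\mathbf 1_W}(r)^2\le C/N$ for all $r>0$.
\end{lemma}

\begin{proof}
Write $v=(v_1,v_2)$ in the orthonormal frame $(\partial_y,e^{-2\eta}\partial_\theta)$. The flow conserves $H$ and the angular momentum $p=e^{2\eta}v_2$, so the set $\Omega=\{p^2>2H\}$ is invariant. It lies over $W$, because $p=v_2$ and $2H=v_1^2+v_2^2$ outside $W$. Its complement is given by
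\[
(e^{4\eta}-1)v_2^2\le2\eta+v_1^2 .
\]
When $\eta\ge1$, conditioning on $v_1$ bounds the $\psi(x)$-probability of this event by $\sqrt{(2\eta+1)/(e^{4\eta}-1)}$. For all $\eta\ge0$ the probability is thus at most $C(1+\eta)e^{-2\eta}$. By \eqref{eq:geom}, $\|\mathbf 1_W-\mathbf 1_\Omega\|^2\le C/N$. Invariance of $\Omega$ gives $\delta_{\mathbf 1_W}(r)\le2\|\mathbf 1_W-\mathbf 1_\Omega\|$.
\end{proof}

Let $d=(|y|-\ell)_+\in[0,N]$ be the distance to the funnel. For $S\subset\{1,\dots,N\}$ define
\[
u_S=\sum_{n\in S}\frac1n\cos\frac{\pi nd}N,\qquad\Sigma_S=\sum_{n\in S}\frac1n,\qquad
\omega_S(r)=\sum_{n\in S}\min\Big(\frac1{n^2},\frac{r^2}{N^2}\Big).
\]
The function $u_S$ is $C^1$ on $\M$, since each cosine has zero derivative at $d=0$ and $d=N$.

\begin{lemma}\label{lem:test}
$\Var(u_S)\ge c\Sigma_S^2$, and $\delta_{u_S}(r)^2\le C\omega_S(r)$ for all $r>0$.
\end{lemma}

\begin{proof}
On $W$ we have $u_S=\Sigma_S$. Conditionally on $W^c$, $d$ is uniform on $[0,N]$, so $u_S$ has conditional mean zero. Hence $\Var(u_S)\ge\pH(W)\pH(W^c)\Sigma_S^2$.

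Split $S$ into $S_-=\{n\in S:n\le N/r\}$ and $S_+=S\setminus S_-$. By \eqref{eq:ballistic} and orthogonality of the sines,
\[
\delta_{u_{S_-}}(r)^2\le r^2\|\nabla u_{S_-}\|^2\le C\sum_{n\in S_-}r^2/N^2 .
\]
Next, write $u_{S_+}=u_{S_+}\mathbf 1_{W^c}+\Sigma_{S_+}\mathbf 1_W$. The first term has squared norm at most $\sum_{S_+}n^{-2}$. By Cauchy--Schwarz, $\Sigma_{S_+}^2\le N\sum_{S_+}n^{-2}$. Lemma~\ref{lem:trap} therefore gives $\delta_{u_{S_+}}(r)^2\le C\sum_{S_+}n^{-2}$.
\end{proof}

\begin{lemma}\label{lem:crit}
There is a universal constant $\Sigma_0\ge1$ with the following property. If $\nu$ is a duration law, $\Sigma_S\ge\Sigma_0$ and $\beta=\bar\tau^{-1}\int\omega_S\,d\nu$, then $T(\nu)$ and $\Tg(\nu)$ are at least $c\Sigma_S^2/\beta$.
\end{lemma}

\begin{proof}
For $\Tg$, insert $u_S$ in \eqref{eq:gap}. For $T$, note that $\omega_S$ is nondecreasing and at most $2$. Thus $\delta_{u_S}\le C$ and
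\[
\mathcal J(u_S)=\sup_s\ \bar\tau^{-1}\int\delta_{u_S}(s\wedge\tau)^2\,\nu(d\tau)\le C\beta .
\]
By \eqref{eq:move} and Lemma~\ref{lem:disp}, every $t$ satisfying the condition in the definition of $T(\nu)$ obeys $\Sigma_S\le C_1(1+\sqrt{t\beta})$, with $C_1\ge1$ universal. Take $\Sigma_0=2C_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) The function $u_{\{1\}}$ has standard deviation at least $c$ and gradient at most $C/N$. So \eqref{eq:ballistic} gives $T_*\ge cN$. The upper bound is Proposition~\ref{prop:fast}.

(ii) First let $\nu$ be any duration law and take $S=\{1,\dots,N\}$. Then $\Sigma_S\ge\log N\ge\Sigma_0$, and
\[
\omega_S(r)\le\int_0^\infty\min(s^{-2},r^2/N^2)\,ds=2r/N .
\]
Hence $\beta\le2/N$, and Lemma~\ref{lem:crit} gives the bound $cN\log^2N$. This is the case $k=\infty$.

Now let $\nu=\sum_{i=1}^kp_i\nu^{(i)}$, where $\nu^{(i)}$ has mean $\tau_i$ and second moment at most $2\tau_i^2$. Put
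\[
D=\frac{\log N}{2k}-\frac{\Sigma_0+1}2 .
\]
If $D<0$, then $\Phi_k(N)\le N^{1/(2k)}\log^2N\le C\log^2N$, and the previous case applies. Otherwise we discard the frequencies that are well matched to one of the durations:
\[
S=\{1\le n\le N:\ |\log(n\tau_i/N)|\ge D\text{ for all }i\}.
\]
The integers in an interval whose endpoints have ratio $e^{2D}$ have reciprocal sum at most $1+2D$. Therefore $\Sigma_S\ge\log N-k(1+2D)=k\Sigma_0$. Using $\sum_{n\ge s}n^{-2}\le2/s$ for $s>0$, we get
\[
\omega_S(\tau_i)\le\sum_{n\le e^{-D}N/\tau_i}\frac{\tau_i^2}{N^2}+\sum_{n\ge e^DN/\tau_i}\frac1{n^2}\le3e^{-D}\frac{\tau_i}N .
\]
Since $\omega_S(r)\le(1+r^2/\tau_i^2)\,\omega_S(\tau_i)$, it follows that $\int\omega_S\,d\nu^{(i)}\le9e^{-D}\tau_i/N$. Summing with weights $p_i$ gives $\beta\le9e^{-D}/N$. By Lemma~\ref{lem:crit}, both costs are at least
\[
ck^2e^DN\ge ck^2N^{1+1/(2k)}\ge cN\Phi_k(N).\qedhere
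\]
\end{proof}

\begin{remark}
On these surfaces $m$ is of order $N^{-2}$. The function $u_{\{1\}}$ gives $m\le CN^{-2}$, and $1/(2\sqrt m)\le T_*\le CN$ gives the reverse bound. In averaging time, the rate with two values thus achieves the full square-root acceleration of the diffusion, and no duration law does.
\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}

For the exact flow on a compact manifold, at stationarity, we have determined how far a tuned RT-RMHMC can be improved by another reversible refreshment scheme. The largest possible gain is of order $\sqrt R$. Randomizing the rate recovers all of it except a factor of order $\log^2R$, and in the worst case that last factor can be removed only by letting the scheme depend on the state.

Several methods lie outside this comparison. Partial refreshment and underdamped Langevin dynamics keep information about the velocity after an update. The trajectories of the No-U-Turn sampler need not satisfy \eqref{eq:occ}. We have also not treated the RATTLE discretization and Metropolis adjustment of \cite{WPL}, or convergence from a fixed initial point. It would be useful to know whether the same losses govern those settings.

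\appendix

\section{Proof of the Displacement Bounds}\label{app:disp}

\begin{proof}[Proof of Lemma~\ref{lem:disp}]
For the first inequality we adapt the forward and backward martingale decomposition of Lyons and Zheng \cite{LZ}, in the discrete form used in \cite{NPSS}, to a random number of flights.

Let $n$ be the number of events in $(0,t)$, which is finite by (P2). Let $Y_0$ be the position at the last event before time zero, and $Y_1,Y_2,\dots$ the positions at the following events. Write $u_i=u(Y_i)$ and $\mathcal J=\mathcal J(u)$, and let $K$ be the transition kernel of the event positions.

On $\{n=0\}$ we have $X_t=x_t(Z_0)$. By (P1), this event contributes at most $\delta_u(t)$ to the norm. On $\{n\ge1\}$ we write
\[
u(X_t)-u(X_0)=(u(X_t)-u_n)+(u_n-u_1)+(u_1-u(X_0)).
\]
By (P2), integrating over the age of the flight that covers time $t$,
\[
\E\big[(u(X_t)-u_n)^2;\,n\ge1\big]=\int_0^t\!\!\int\mathbf 1_{\{s<\tau\}}\big(u(x_s)-u(x_0)\big)^2\,d\Q\,ds\le t\mathcal J .
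\]
By (P3), the same bound holds for $u_1-u(X_0)$. For the middle term put
\[
M=\sum_{i=1}^n\big(u_{i+1}-Ku(Y_i)\big),\qquad\widehat M=\sum_{i=1}^n\big(u_{i-1}-Ku(Y_i)\big).
\]
On $\{n\ge1\}$, telescoping gives
\begin{equation}\label{eq:LZ}
2(u_n-u_1)=M-\widehat M-(u_{n+1}-u_n)-(u_1-u_0).
\end{equation}
For $i\ge1$, whether $i\le n$ is determined by the history up to the arrival at $Y_i$. Given that history, $Y_{i+1}$ has law $K(Y_i,\cdot)$. The terms of $M$ are therefore martingale differences, and (P2) gives
\[
\E M^2\le\E\sum_{i=1}^n(u_{i+1}-u_i)^2=t\int\big(u(x_\tau)-u(x_0)\big)^2d\Q\le t\mathcal J .
\]
The same sum of squares dominates $(u_{n+1}-u_n)^2$ on $\{n\ge1\}$. Reversing time about $t/2$ gives the same bounds for $\widehat M$ and $u_1-u_0$. By \eqref{eq:LZ}, the middle term has norm at most $2\sqrt{t\mathcal J}$ on $\{n\ge1\}$. Adding the contributions proves the first inequality.

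The second inequality is a stationary version of the classical embedding of the Besov space $\dot B^{1/2}_{2,1}$ into the functions of finite $2$-variation \cite{Pe}. Fix a flight, let $\phi(s)=u(x_s)$ for $0\le s\le\tau$, and put
\[
\gamma(r)=\Big(\int_0^{(\tau-r)_+}|\phi(s+r)-\phi(s)|^2\,ds\Big)^{1/2}.
\]
The triangle inequality gives $\gamma(r)\le\gamma(r')+\gamma(r-r')$ for $0<r'<r$, and hence $\gamma(r)\le\frac2r\int_0^r\gamma$. Consider a subinterval of $[0,\tau]$ of length $2r$. By Cauchy--Schwarz, the mean of $\phi$ over it differs from the mean over either half by at most
\[
\tfrac12r^{-1/2}\gamma(r)\le r^{-3/2}\int_0^r\gamma(r')\,dr' .
\]
Apply this to nested dyadic intervals shrinking to a point $s$, with $r=r_j=2^{-j}\tau$, $j\ge1$. Since $\sum_{j:\,r_j\ge r'}r_j^{-3/2}\le2(r')^{-3/2}$, the value $\phi(s)$ differs from the mean over $[0,\tau]$ by at most $2\int_0^\infty r^{-3/2}\gamma(r)\,dr$. Thus
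\[
\sup_{s\le\tau}|u(x_s)-u(x_0)|\le4\int_0^\infty r^{-3/2}\gamma(r)\,dr .
\]
Applying \eqref{eq:occ} to $F=(u\circ\varphi_r-u)^2$ gives $\int\gamma(r)^2d\Q\le\delta_u(r)^2$. Minkowski's inequality in $L^2(\Q)$ now yields $\sqrt{\mathcal J}\le4\mathcal N(u)$.
\end{proof}

\section{Variance of Time Averages}\label{app:var}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
We use a resolvent argument in the manner of Kipnis and Varadhan \cite{KV}. In case (a), $Z_t$ is a Markov process with stationary law $\hat\mu=\mu$. In case (b), we add the rate $\lambda$ of the current flight to the state. This gives a Markov process with stationary law $\hat\mu=\mu\otimes w$, because a flight of rate $\lambda$ has mean length $1/\lambda$. In both cases the generator on $L^2(\hat\mu)$ is
\[
\mathcal L=A+\lambda(\Pi-1),\qquad\Pi F=\frac{\E_{\hat\mu}[\lambda F\mid x]}{\E_{\hat\mu}[\lambda\mid x]} .
\]
It is a bounded perturbation of $A$, so it has domain $D(A)$, and $-\langle F,\mathcal LF\rangle=\int\lambda(F-\Pi F)^2d\hat\mu$. Each hypothesis implies
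\begin{equation}\label{eq:hyp}
\Var(h)\le B\int\big(\lambda(F-h)^2+\lambda^{-1}(AF)^2\big)\,d\hat\mu,\qquad F\in D(A),\ h\in L^2(\pH).
\end{equation}
In case (b) this follows by applying the definition of $\D_\lambda$ for each fixed $\lambda$.

The claim is trivial for $t<B$. Let $t\ge B$, and let $f$ have mean zero and norm one. Put $F=(t^{-1}-\mathcal L)^{-1}f$, $h=\Pi F$ and
\[
\alpha=\langle f,F\rangle=t^{-1}\|F\|^2+\int\lambda(F-h)^2d\hat\mu .
\]
We have $AF=t^{-1}F+\lambda(F-h)-f$ and $\lambda^{-1}\le B\le t$. Hence $\int\lambda^{-1}(AF)^2d\hat\mu\le3(\alpha+B)$, and \eqref{eq:hyp} gives $\Var(h)\le B(4\alpha+3B)$. Therefore
\[
\alpha=\langle f,F-h\rangle+\langle f,h\rangle\le\sqrt{B\alpha}+\sqrt{B(4\alpha+3B)} ,
\]
which forces $\alpha\le10B$.

Let $\varsigma$ be the spectral measure of the stationary process $f(X_s)$. Then
\[
\alpha=\int_0^\infty e^{-s/t}\,\E[f(X_0)f(X_s)]\,ds=\int\frac t{1+t^2\xi^2}\,\varsigma(d\xi).
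\]
By \eqref{eq:sin},
\[
\Var(\bar f_t)=\int\frac{4\sin^2(t\xi/2)}{t^2\xi^2}\,\varsigma(d\xi)\le\frac{5\alpha}t\le\frac{50B}t .\qedhere
\]
\end{proof}

\section{The Rate with Two Values}\label{app:fast}

We use the following result of Bogovski\u{\i} (see \cite[Section III.3]{Ga}). If $f\in L^2((0,1)^2)$ has integral zero, there is a vector field $J\in H_0^1((0,1)^2)$ with $\dv J=f$ and $\|J\|_{H^1}\le C\|f\|_{L^2}$.

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Let $f$ be smooth with mean zero and norm one. We construct an $H^1$ vector field $J$ such that
\begin{equation}\label{eq:goal}
\dv_UJ=f,\qquad\mathcal C(J):=\int\big(\lambda|J|^2+\lambda^{-1}|\nabla J|^2\big)\,d\pH\le CN .
\end{equation}
Lemma~\ref{lem:dual} then gives $\langle h,f\rangle^2\le CN\mathcal E_\lambda(F,h)$. Taking the supremum over $f$ gives $\Var(h)\le CN\mathcal E_\lambda(F,h)$, and Lemma~\ref{lem:var}(a) completes the proof.

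Write $f=f_0+f_1$, where $f_0(y)$ is the average of $f$ over $\theta$. Both terms have mean zero and norm at most one.

\emph{The radial part.} Let $J_0=j(y)\partial_y$, where $j(y)=e^{-\eta(y)}\int_0^yf_0e^\eta$. This function is periodic because $f_0$ has mean zero. We have $\dv_UJ_0=j'+\eta'j=f_0$ and $|j|\le\mathcal Ze^{-\eta}$. Moreover,
\[
|\nabla J_0|^2=j'^2+4\eta'^2j^2\le2f_0^2+6j^2\mathbf 1_W .
\]
By \eqref{eq:geom}, $\int_{W'}j^2d\pH\le\mathcal Z\int_{-\ell-1}^{\ell+1}e^{-\eta}dy\le CN$. Outside $W'$ we have $\lambda j^2\le\mathcal Z^2/N\le16N$. Hence $\mathcal C(J_0)\le CN$.

\emph{The angular part near the funnel.} Let $\phi$ be the smooth solution of $\Delta_U\phi=f_1$ with mean zero. Its average over $\theta$ lies in the kernel of $\Delta_U$, and so vanishes. The Poincar\'e inequality on circles of length one gives $\int_{W^c}\phi^2d\pH\le\|\nabla\phi\|^2$. In particular, some $y'\in[\ell,\ell+1]$ satisfies $\int\phi(y',\theta)^2d\theta\le\mathcal Z\|\nabla\phi\|^2$. For $|y|\le\ell$, integration from $y'$ to $y$ and Cauchy--Schwarz give
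\[
\int\phi(y,\theta)^2d\theta\le2\mathcal Z\|\nabla\phi\|^2+2\Big(\int_{-\ell}^{\ell+1}e^{-\eta}\Big)\mathcal Z\|\partial_y\phi\|^2\le CN\|\nabla\phi\|^2 .
\]
Thus $\|\phi\|^2\le CN\|\nabla\phi\|^2$. Since $\|\nabla\phi\|^2=-\langle\phi,f_1\rangle\le\|\phi\|$, we obtain $\|\nabla\phi\|^2\le CN$. By \eqref{eq:bochner}, also $\|\nabla^2\phi\|^2\le CN$.

Choose a smooth function $\chi(y)$ with values in $[0,1]$, equal to one on $W$ and zero outside $W'$, with $|\chi'|\le2$. The field $J_1=\chi\nabla\phi$ is supported where $\lambda=1$, so $\mathcal C(J_1)\le CN$.

\emph{The angular part in the tube.} The remainder is
\[
f_2=f_1-\dv_UJ_1=(1-\chi)f_1-\chi'\partial_y\phi .
\]
It vanishes on $W$ and has zero average over $\theta$. It equals $f_1$ outside $W'$, and $\int_{W'}f_2^2\,d\pH\le CN$. Therefore $\int\lambda^{-1}f_2^2\,d\pH\le CN$.

Cut $W^c$ along $\theta=0$ and at the integer values of $d$. This gives $2N$ flat unit squares. On each of them $\lambda$ and the density of $\pH$ are constant, and $f_2$ has integral zero. Apply Bogovski\u{\i}'s result on each square, extend the fields by zero, and add them. The sum $J_2$ is an $H^1$ field on $\M$ with $\dv_UJ_2=f_2$. Since $\lambda\le\lambda^{-1}$,
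\[
\mathcal C(J_2)\le C\int\lambda^{-1}f_2^2\,d\pH\le CN .
\]
The field $J=J_0+J_1+J_2$ satisfies \eqref{eq:goal}.
\end{proof}

\end{document}
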